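# Exact Regret Analysis of UCB and Greedy Algorithms for Budgeted Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budgeted multi-armed bandit (MAB), each pull returns a random reward and spends a random part of a budget $B$. Xia et al. proved regret upper bounds for four algorithms for this problem: i-UCB, c-UCB, m-UCB and b-GREEDY. We determine their regret for every value of the hyper parameter $\alpha$. Each algorithm has an explicit instance-dependent exponent $\theta$. If $\theta>1$, the regret is $(\ell+o(1))\ln B$ with an explicit $\ell$. If $\theta<1$, it is $\Theta(B^{1-\theta}(\ln B)^{\beta})$ with an explicit $\beta$. We also settle the case $\theta=1$. Rewards and costs may be arbitrarily correlated. The results for c-UCB and m-UCB hold on every instance with a unique optimal arm, and the other two algorithms each need one mild condition. In particular, m-UCB has logarithmic regret on all instances if and only if $\alpha\ge1/\sqrt2$, and no choice of $\alpha$ gives the other algorithms this property.

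**Keywords:** Budgeted Multi-Armed Bandits, UCB Algorithms, Regret Analysis, Large Deviations

## 1. Introduction

In a multi-armed bandit problem, a player chooses repeatedly among $K$ arms with unknown reward distributions. In applications such as online bidding and cloud service selection, each choice also has a random cost, and play ends when a budget is spent. The best arm is then the one with the largest ratio of expected reward to expected cost.

Xia et al. [1] adapted UCB1 and $\epsilon$-GREEDY [2] to this setting. Their main result, Theorem 2 of [1], shows that the four resulting algorithms have sublinear regret for every $\alpha>0$ and logarithmic regret for large $\alpha$. It gives only upper bounds. It therefore leaves open where the logarithmic regime begins, what the coefficient of $\ln B$ is, and how much is lost when $\alpha$ is small. These questions matter because the values of $\alpha$ that work well in the experiments of [1] are far below those that guarantee logarithmic regret.

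Later work designed other algorithms. KL-UCB-SC [3] is asymptotically optimal for Bernoulli rewards and costs. The algorithms in [4] exploit correlation and allow heavy tails. The $\omega$-UCB algorithm [5] has a logarithmic or polynomial upper bound, depending on its parameter. These works do not answer the questions above.

The closest results concern standard MAB, where every cost equals one. It is known that UCB with too little exploration can have polynomial regret [6]. For the bonus $\alpha\sqrt{\ln t/n}$ with $\alpha^2<1/2$, the worst exponent over all instances is $1-2\alpha^2$ [7]. Fan and Glynn [8] computed instance-dependent exponents for the regret tail of KL-UCB algorithms and deduced polynomial lower bounds on expected regret under misspecification. We take from these works the idea that large regret comes from a short unlucky run of the best arm. The variational form of our UCB exponent is the budgeted counterpart of that in [8]. Such exponents, however, do not detect factors of size $B^{o(1)}$.

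We obtain three results.

1. For all four algorithms we give the exact threshold for logarithmic regret and the exact coefficient above it. At and below the threshold we give the regret up to a constant factor (Theorem 3).
2. For the UCB based algorithms, when the second best arm is unique, one formula gives the regret up to a factor $1+o(1)$ in all regimes (Theorem 4).
3. We identify all the values of $\alpha$ that give logarithmic regret on every instance (Corollary 6).

To our knowledge, the exact orders at and below the threshold are new even for standard UCB and $\epsilon$-GREEDY.

There are two challenges. First, the usual analysis separates the arms by a fixed gap, which changes the exponent. We use a random gap that depends only on the samples of the optimal arm. Second, union bounds and peeling with Chernoff's inequality lose logarithmic factors. We replace them with sharp boundary crossing estimates for UCB, and with the fluctuation theory of random walks for b-GREEDY.

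## 2. Problem Setup

There are $K\ge2$ arms. The $n$-th pull of arm $i$ returns a reward and a cost, $X_{i,n}=(r_{i,n},c_{i,n})\in[0,1]^2$. These pairs are independent over $i$ and $n$, and identically distributed over $n$. The two coordinates of a pair may be dependent. The means $\mu_i=(\mu_i^r,\mu_i^c)$ have positive coordinates. Put
$$\rho_i=\mu_i^r/\mu_i^c,\qquad \Delta_i=\mu_i^c(\rho_1-\rho_i).$$
As in [1], the optimal arm is unique, so we may assume $\rho_1>\rho_2\ge\dots\ge\rho_K$.

Let $I_t$ be the arm pulled at round $t$, and let $T_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds. For the analysis we let an algorithm run forever. Let $\tau$ be the first round at which the total cost exceeds $B$, so that $\tau>B$. Rewards count only before round $\tau$. The regret $R(B)$ is the largest expected reward of a policy that knows the distributions, minus the expected reward of the algorithm.

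Constants denoted by $C$, and those hidden in $O,\Theta,\asymp,\gtrsim$, may depend on the instance and on $\alpha$. Define
$$\Lambda=\sum_{t\le\tau}\Delta_{I_t},\qquad \mu^c_{\min}=\min_i\mu_i^c,\qquad \tau_B=\lceil 2B/\mu^c_{\min}\rceil .$$
The following reduction is standard; compare Lemmas 1 and 4 of [1].

**Lemma 1.** *For every policy, $\mathbb E(\tau-\tau_B)_+=O(1)$ and $R(B)=\mathbb E\Lambda+O(1)$.*

*Proof.* The Azuma–Hoeffding inequality gives $\mathbb P(\tau>t)\le e^{-t(\mu^c_{\min})^2/2}$ for $t\ge\tau_B$, which proves the first claim. By optional stopping, $\mathbb E\Lambda$ equals $\rho_1$ times the expected cost of the first $\tau$ rounds, minus their expected reward. That cost lies in $(B,B+1]$. So every policy earns $\rho_1B-\mathbb E\Lambda+O(1)$, with an error uniform over policies. Finally, $\Lambda\ge0$, with equality when only arm 1 is pulled. ∎

Let $\bar X_{i,n}$ be the average of the first $n$ outcomes of arm $i$, and let $\hat\rho_{i,n}$ be its reward-to-cost ratio. A ratio with zero denominator is read as $+\infty$. For $z>0$, put
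$$S_{i,n}(z)=\sum_{s\le n}(zc_{i,s}-r_{i,s}).$$

**Lemma 2.** *(a) For $\delta\in(0,1]$,*
$$\sum_{n\ge1}\mathbb P\big(S_{i,n}(\rho_i+\delta)\le n\delta\mu_i^c/2\big)\le C/\delta^2 .$$
*In particular, $\mathbb E\,\#\{n:\hat\rho_{i,n}\ge\rho_i+\delta\}\le C/\delta^2$.*

*(b) For $z<\rho_1$, the variable $L_z=\max\{n\ge0:S_{1,n}(z)\ge0\}$ has finite moments of all orders.*

*Proof.* The steps of $S_{i,n}(z)$ are bounded and have mean $(z-\rho_i)\mu_i^c$. Apply Hoeffding's inequality and sum over $n$. ∎

## 3. Algorithms

We recall the algorithms of [1] and fix our conventions. Each algorithm first pulls every arm once. Ties are broken by any rule based on past observations.

### 3.1. UCB Based Algorithms

At round $t+1>K$, suppose an arm has been pulled $n$ times and has average outcome $(x,y)$. With $w=\alpha\sqrt{\ln t/n}$, its index is given below. An arm with the largest index is pulled.

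| Algorithm | Index | $h_z(x,y)$ |
|---|---|---|
| i-UCB | $x/y+w$ | $z-x/y$ |
| c-UCB | $(x+w)/y$ | $zy-x$ |
| m-UCB | $\dfrac{\min\{x+w,1\}}{\max\{y-w,0\}}$ | $\max\Big\{\dfrac{zy-x}{1+z},\ y-\dfrac1z\Big\}$ |

For $z>0$, the index is at most $z$ exactly when $w\le h_z(x,y)$. Let $H_z=(\max\{h_z,0\})^2$. The table gives the following properties.

* **(H1)** The index is at most $z$ if and only if $nH_z(x,y)\ge\alpha^2\ln t$.
* **(H2)** $H_z(x,y)>0$ if and only if $zy>x$. In that case $\big(\frac{zy-x}{1+z}\big)^2\le H_z(x,y)\le z^2$.
* **(H3)** $\sqrt{H_z}$ is nondecreasing and 2-Lipschitz in $z$. It is locally Lipschitz in $(x,y)$ where $y>0$.

### 3.2. The Greedy Algorithm

At round $t>K$, b-GREEDY *explores* with probability $\epsilon_t=\min\{1,\alpha K/t\}$, by pulling a uniformly random arm. Otherwise the round is *greedy*, and an arm with the largest empirical ratio $\hat\rho$ is pulled.

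## 4. Regret Analysis

### 4.1. Exact Orders of the Regrets

Let $(r,c)$ be an outcome of arm 1. We attach to each algorithm one or two pairs $(U,V)$ of random variables and a coefficient $\ell$.

| Algorithm | Pairs $(U,V)$ | $\ell$ |
|---|---|---|
| i-UCB | $(\rho_2c-r,\ c)$ | $\alpha^2\sum_{i\ge2}(\mu_i^c)^2/\Delta_i$ |
| c-UCB | $(\rho_2c-r,\ 1)$ | $\alpha^2\sum_{i\ge2}1/\Delta_i$ |
| m-UCB | $(\rho_2c-r,\ 1+\rho_2)$ and $(\rho_2c-1,\ \rho_2)$ | $\alpha^2\sum_{i\ge2}\Delta_i\big/\max\{\frac{\Delta_i}{1+\rho_1},\ \mu_i^c-\frac1{\rho_1}\}^2$ |
| b-GREEDY | $(\rho_2c-r,\ 1)$ | $\alpha\sum_{i\ge2}\Delta_i$ |

Every pair has $\mathbb EU<0$. In the first three rows, $\ell=\alpha^2\sum_{i\ge2}\Delta_i/H_{\rho_1}(\mu_i)$.

Let $\bar w$ be the essential supremum of $U/V$ on $\{V>0\}$, and call the pair *active* if $\bar w>0$. For an active pair, define
$$J(w)=-\ln\min_{\lambda\ge0}\mathbb E e^{\lambda(U-wV)}\quad(0\le w<\bar w),\qquad \phi(w)=\frac{J(w)}{w^2}\quad(0<w<\bar w).$$
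Let $\kappa$ be the infimum of $\phi$ over $w$ and over the active pairs of the algorithm, with $\kappa=\infty$ if no pair is active.

We use two conditions. Both hold, for example, when $r$ and $c$ are independent Bernoulli variables with means in $(0,1)$. No condition is needed for c-UCB or m-UCB.

* **(C1), for i-UCB only.** Either $\mathbb P(r=c=0)=0$, or the essential infimum of $r/c$ on $\{c>0\}$ is attained with positive probability.
* **(C2), for b-GREEDY only.** $\mathbb P(r<\rho_2c)>0$.

Consider a UCB based algorithm with $\kappa<\infty$, assuming (C1) for i-UCB. Appendix B shows that $\phi-\kappa$ has a finite nonempty set of zeros, each of even order. Let $2k$ be the largest order. Thus $k=1$ whenever $\phi''>0$ at the minimizers. Define
$$(\theta,\beta)=\begin{cases}\big(\alpha^2\kappa,\ \ \tfrac12-\tfrac1{2k}\big)&\text{for i-UCB, c-UCB and m-UCB},\\[1mm] \big(\alpha(1-e^{-J(0)}),\ \ -\tfrac32\big)&\text{for b-GREEDY}.\end{cases}$$

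**Theorem 3.** *For each of the four algorithms and every $\alpha>0$, under the conditions above, the following hold as $B\to\infty$.*

*(I) If $\theta>1$, then $R(B)=(\ell+o(1))\ln B$. For b-GREEDY, $R(B)=\ell\ln B+O(1)$.*

*(II) If $\theta<1$, then $R(B)=\Theta\big(B^{1-\theta}(\ln B)^\beta\big)$.*

*(III) If $\theta=1$, the UCB based algorithms have $R(B)=\Theta\big((\ln B)^{1+\beta}\big)$ and $\liminf R(B)/\ln B>\ell$. For b-GREEDY, $R(B)=\ell\ln B+O(1)$.*

*For i-UCB without (C1), statement (I) still holds, and $R(B)=B^{1-\theta+o(1)}$ when $\theta\le1$.*

The UCB cases follow from a more precise result. Define
$$M=\max_{n\ge1}\,nH_{\rho_2}(\bar X_{1,n}),\qquad F=e^{M/\alpha^2},\qquad G(T)=\mathbb E\min\{F,T\}.$$
By (H2) and Lemma 2(b), the maximum exists and $M\le\rho_2^2L_{\rho_2}$ is integrable. By (H1), after time $F$ the index of arm 1 exceeds $\rho_2$, whatever its number of pulls.

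**Theorem 4.** *For i-UCB, c-UCB and m-UCB, on every instance and for every $\alpha>0$,*
$$(\ell-o(1))\ln B+C^{-1}G(B)\ \le\ R(B)\ \le\ (\ell+o(1))\ln B+C\,G(B).\tag{1}$$
*If $K=2$ or $\rho_2>\rho_3$, then*
$$R(B)=(1+o(1))\Big(\ell\ln B+\Delta_2\,G(B/\mu_2^c)\Big).\tag{2}$$

**Lemma 5.** *If $\kappa=\infty$, then $M=0$. Otherwise $\mathbb P(M\ge u)=e^{-\kappa u+o(u)}$ as $u\to\infty$. Assuming (C1) in the case of i-UCB, we have moreover*
$$\mathbb P(M\ge u)\asymp u^\beta e^{-\kappa u}.$$

We prove Theorem 4 in Section 4.2 and Lemma 5 in Appendix B. They imply the UCB cases of Theorem 3, because
$$G(B)=1+\int_1^B\mathbb P(M\ge\alpha^2\ln t)\,dt .$$
For $\kappa<\infty$, the integrand is of order $t^{-\theta}(\ln t)^\beta$, or $t^{-\theta+o(1)}$ without (C1). The b-GREEDY case is proved in Appendix C.

### 4.2. Proof of Theorem 4

We will use that $G$ is nondecreasing and that $G(aT)\le aG(T)$ for $a\ge1$.

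**(S1) Count the large indices.** Let $N_i(z,u)=\#\{n\ge1:nH_z(\bar X_{i,n})<u\}$. By (H2), (H3) and Lemma 2(a),
$$\mathbb EN_i(z,u)\le C(1+u)/\delta^2\qquad\text{for } \delta\in(0,1],\ z\ge\rho_i+\delta .\tag{3}$$
For fixed $z>\rho_i$ and $\eta>0$, continuity and Hoeffding's inequality show that $\sum_n\mathbb P\big(H_z(\bar X_{i,n})<(1-\eta)H_z(\mu_i)\big)$ is finite. Hence
$$\mathbb EN_i(z,u)\le(1+o(1))\,u/H_z(\mu_i)\qquad(u\to\infty).\tag{4}$$

**(S2) The upper bound in (1).** Fix $0<\varepsilon<\min\{1,(\rho_1-\rho_2)/2\}$ and put
$$L=L_{\rho_1-\varepsilon},\qquad \delta=\frac{\varepsilon}{1+L},\qquad \chi=e^{4\rho_1\varepsilon/\alpha^2}.$$
Both $L$ and $\delta$ depend only on the samples of arm 1. If the index of arm 1 at round $t+1$ is at most $\rho_1-\varepsilon$, then (H1) and (H2) give
$$T_1(t)\le L\qquad\text{and}\qquad\alpha^2\ln t\le\rho_1^2L.\tag{5}$$

Suppose an arm $i\ge2$ with index $D$ is pulled at round $t+1$, where $K\le t<\tau_B$. The index of arm 1 is then at most $D$. There are three cases.

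(a) *$D>\rho_1-\varepsilon$.* By (H1), there are at most $N_i(\rho_1-\varepsilon,\alpha^2\ln\tau_B)$ such pulls.

(b) *$\rho_2+\delta<D\le\rho_1-\varepsilon$.* By (H1) and (5), there are at most $N_i(\rho_2+\delta,\rho_1^2L)$ such pulls. Condition on the samples of arm 1 and apply (3). The expected number is at most $C\varepsilon^{-2}\mathbb E(1+L)^3<\infty$.

(c) *$D\le\rho_2+\delta$.* With $n=T_1(t)\le L$, properties (H1)–(H3) give
$$\alpha^2\ln t\le nH_{\rho_2+\delta}(\bar X_{1,n})\le M+4\rho_1\delta L\le M+4\rho_1\varepsilon .$$
Hence $t\le\chi F$.

The expected number of rounds of type (c) is at most $\chi G(\tau_B)\le CG(B)$, with $C$ independent of $\varepsilon$. Apply (4) to type (a), use Lemma 1, and let $\varepsilon\downarrow0$.

**(S3) The upper bound in (2).** If $K\ge3$, let $z'=(\rho_2+\rho_3)/2$ and define
$$F'=\exp\Big(\alpha^{-2}\max_n nH_{z'}(\bar X_{2,n})\Big),\qquad N'=\sum_{i\ge3}N_i\big(z',\alpha^2\ln(\chi F)\big).$$
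If $K=2$, let $F'=N'=0$. The variable $F'$ is finite and independent of $F$. Also $\mathbb EN'<\infty$, by (3) and $\mathbb EM<\infty$.

Suppose an arm $i\ge3$ is pulled at round $t+1$, where $K\le t\le\chi F$. If its index exceeds $z'$, the pull is counted by $N'$. Otherwise the index of arm 2 is at most $z'$, so $t\le F'$. The expected number of type (c) pulls of arms $i\ge3$ is therefore at most
$$\mathbb EN'+\chi\int_0^{\tau_B}\mathbb P(F>t)\,\mathbb P(F'>t)\,dt=O(1)+o(G(B)).$$

Let $\sigma=\min\{n:\sum_{s\le n}c_{2,s}>B\}$. Then $T_2(\tau)\le\sigma$, the variable $\sigma$ is independent of $F$, and $\mathbb E\sigma\le(B+1)/\mu_2^c$ by Wald's identity. By Jensen's inequality, the expected number of type (c) pulls of arm 2 up to round $\tau$ is at most
$$\mathbb E\min\{\chi F,\sigma\}\le\chi(1+1/B)\,G(B/\mu_2^c).$$
Since $\chi\to1$ as $\varepsilon\downarrow0$, the upper bound in (2) follows.

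**(S4) A lower bound from typical samples.** Fix $\varepsilon>0$ and a sample path on which $\bar X_{j,n}\to\mu_j$ for every $j$. Among the rounds in $(t/2,t]$, there is a round $s+1$ whose chosen arm has already been pulled at least $t/(2K)-1$ times. For large $t$, its index is at most $\rho_1+\varepsilon$, and hence so is every index. By (H1),
$$T_i(s)\,H_{\rho_1+\varepsilon}(\bar X_{i,T_i(s)})\ge\alpha^2\ln s\qquad(i\ge2).$$
Since $H_{\rho_1+\varepsilon}$ is bounded, $T_i(s)\to\infty$. Letting $\varepsilon\downarrow0$ gives $\liminf T_i(t)/\ln t\ge\alpha^2/H_{\rho_1}(\mu_i)$ almost surely. As $\tau>B$, Fatou's lemma gives, for each fixed $A$,
$$\mathbb E[\Lambda;F\le A]\ge\big(\ell\,\mathbb P(F\le A)-o(1)\big)\ln B.\tag{6}$$

**(S5) A lower bound from unlucky samples.** For $m\ge2$, consider the event
$$E_m=\big\{nH_{\rho_2}(\bar X_{2,n})<\alpha^2\ln\max\{n,m\}\text{ for all }n\ge1\big\}.$$
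Since $H_{\rho_2}(\mu_2)=0$, (H3) and the law of the iterated logarithm give $nH_{\rho_2}(\bar X_{2,n})=O(\ln\ln n)$ almost surely. Thus $\mathbb P(E_m)\to1$ as $m\to\infty$.

Let $n^*$ be the smallest maximizer in the definition of $M$. It is at most $1+L_{\rho_2}$, so it is integrable. Put $A=e^{\rho_2^2m/\alpha^2}$. By (H2), $F>A$ implies $n^*\ge m$.

Work on $E_m\cap\{F>A\}$, and suppose that $K\le t\le F$ and $T_1(t)=n^*$. By (H1), the index of arm 1 at round $t+1$ is at most $\rho_2$. The index of arm 2 exceeds $\rho_2$, because $t\ge\max\{T_2(t),m\}$. So arm 1 is not pulled. It follows that arm 1 is pulled at most $n^*$ times in the first $\lfloor F\rfloor$ rounds. Since $E_m$ is independent of $F$,
$$\mathbb E[\Lambda;F>A]\ge\Big(\min_{i\ge2}\Delta_i\Big)\mathbb P(E_m)\,(G(B)-A)-O(1).$$
Adding (6) and letting $m\to\infty$ proves the lower bound in (1).

For (2), add to $E_m$ the requirements that $F'\le m$ and that $\sum_{s\le n}c_{2,s}\le(1+\varepsilon)\mu_2^cn+m$ for all $n$. The event still depends only on arm 2, and its probability still tends to one.

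On $E_m\cap\{F>A\}$, step (S3) shows that at most $W=n^*+N'+m+K$ of the first $\lfloor F\rfloor$ rounds go to arms other than 2. If $\tau>F$, then $T_2(\tau)\ge F-1-W$. If $\tau\le F$, then $B<W+m+(1+\varepsilon)\mu_2^cT_2(\tau)$. Since $\mathbb EW<\infty$,
$$\mathbb E[\Lambda;F>A]\ge\frac{\Delta_2\,\mathbb P(E_m)}{1+\varepsilon}\,G(B/\mu_2^c)-O(1).$$
Add (6), let $m\to\infty$, and then let $\varepsilon\downarrow0$. ∎

### 4.3. Discussions

#### 4.3.1. Choice of the Hyper Parameter

Write $kl$ for the KL-divergence between Bernoulli distributions.

**Corollary 6.** *(a) m-UCB has regret $O(\ln B)$ on every instance if and only if $\alpha\ge1/\sqrt2$. At $\alpha=1/\sqrt2$,*
$$\lim_{B\to\infty}\frac{R(B)}{\ln B}\le\sum_{i\ge2}\frac{(1+\rho_1)^2}{2\Delta_i}.$$

*(b) For each of i-UCB, c-UCB and b-GREEDY, and all $\alpha,\varepsilon>0$, some fixed two-armed instance has regret $\Omega(B^{1-\varepsilon})$.*

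*Proof.* (a) For either pair of m-UCB, $U/V$ lies in an interval of length one, has mean $-g<0$, and has $\bar w\le1$. Hoeffding's lemma gives $J(w)\ge2(w+g)^2$, so $\phi\ge2(1+g)^2$. Thus $\kappa>2$, and Theorem 3(I) applies whenever $\alpha^2\ge1/2$.

Conversely, let arm 1 return $(1,0)$ with probability $p\in(1/2,1)$ and $(0,1)$ otherwise, and let $\rho_2=1$. The first pair has $J(w)=kl(\frac12+w,1-p)$. Letting $p\downarrow1/2$ and then $w\downarrow0$ shows that $\kappa$ can be arbitrarily close to 2. For $\alpha^2<1/2$, Theorem 3(II) then gives polynomial regret.

(b) On the same instance, $e^{-J(0)}=2\sqrt{p(1-p)}\to1$ as $p\downarrow1/2$. So $\theta\to0$ for b-GREEDY.

For i-UCB and c-UCB, let both rewards equal $1/2$, and let the costs be Bernoulli with means $\eta$ and $2\eta$. Then $\bar w=\frac1{4\eta}-\frac12$ and $J\le\ln(1/\eta)$. Hence $\kappa\le\ln(1/\eta)/\bar w^2\to0$ as $\eta\downarrow0$. ∎

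The logarithmic bound for m-UCB in [1] is proved for $\alpha>1$. For the choice $\alpha=2$ made there, its coefficient is $\sum_{i\ge2}9(1+\rho_1)^2/\Delta_i$, which is 18 times the bound in (a).

#### 4.3.2. A Special Case: Standard MAB

When all costs equal one, i-UCB and c-UCB become UCB with bonus $\alpha\sqrt{\ln t/n}$, and b-GREEDY becomes $\epsilon$-GREEDY. Take Bernoulli rewards with $1>\mu_1^r>\mu_2^r$. Then $J(w)=kl(\mu_2^r-w,\mu_1^r)$, and
$$\theta_{\rm UCB}=\alpha^2\min_{0<x<\mu_2^r}\frac{kl(x,\mu_1^r)}{(\mu_2^r-x)^2},\qquad \theta_{\rm GREEDY}=\alpha\big(1-e^{-kl(\mu_2^r,\mu_1^r)}\big).$$

Here $k=1$. To see this, write $\phi'=g/w^3$ with $g=wJ'-2J$. We have $g(0)<0$, $g'(0)<0$ and $g''=wJ'''$. The function $J''=1/(x(1-x))$, where $x=\mu_2^r-w$, is strictly convex. So $g''$ changes sign at most once, from negative to positive. Consequently $g'>0$ at any zero of $g$, and $\phi''>0$ there.

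Both algorithms therefore have logarithmic regret exactly when $\theta\ge1$. When $\theta<1$, the regret over $T$ rounds is $\Theta(T^{1-\theta})$ for UCB and $\Theta\big(T^{1-\theta}/(\ln T)^{3/2}\big)$ for $\epsilon$-GREEDY.

## 5. Conclusions

We have replaced the upper bounds in Theorem 2 of [1] by matching upper and lower bounds for every $\alpha$. The results describe these four algorithms on a fixed instance as $B\to\infty$. They do not say that the algorithms attain the information-theoretic constant reached in [3].

Three questions remain: the lower-order factor for i-UCB when (C1) fails, the regret of b-GREEDY when (C2) fails, and an analogue of (2) for b-GREEDY.

## Appendix A. Important Facts

Fix an active pair and $0\le w<\bar w$. The variable $Y(w)=U-wV$ is bounded, has negative mean, and is positive with positive probability. The minimizer $\lambda(w)$ in the definition of $J$ is therefore unique and positive, and $J(w)>0$. By the implicit function theorem, $\lambda$ and $J$ are analytic.

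Let $\mathbb Q_w$ be the law under which the samples are i.i.d. with density $e^{\lambda(w)Y(w)+J(w)}$ relative to their original law. Differentiation gives
$$\mathbb E_{\mathbb Q_w}Y(w)=0,\qquad J'(w)=\lambda(w)\,\mathbb E_{\mathbb Q_w}V>0.\tag{A.1}$$

The next two estimates are classical [9, 11]. We include proofs because we need uniformity in $w$ and make no lattice assumption.

**Fact 1.** *Let $S_n$ be a sum of $n$ independent copies of $Y(w)$. Uniformly over $n\ge1$ and over $w$ in a compact subset of $[0,\bar w)$,*
$$\mathbb P(S_n>0)\asymp\mathbb P(S_n\ge0)\asymp n^{-1/2}e^{-nJ(w)}.$$

*Proof.* For any interval $I$,
$$\mathbb P(S_n\in I)=e^{-nJ(w)}\,\mathbb E_{\mathbb Q_w}\big[e^{-\lambda(w)S_n};S_n\in I\big].$$
Both $\lambda(w)$ and the $\mathbb Q_w$-variance of $Y(w)$ are bounded away from $0$ and $\infty$. By the Berry–Esseen theorem, each unit interval has $\mathbb Q_w$-probability at most $C/\sqrt n$. Summing over unit intervals gives the upper bound.

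The same theorem gives $\mathbb Q_w(0<S_n\le A)\ge1/\sqrt n$ for a large fixed $A$ and all large $n$. This gives the lower bound. For bounded $n$, use $\mathbb P(S_n>0)\ge\mathbb P(Y(w)>0)^n$. ∎

**Fact 2.** *Take $w=0$, $q=e^{-J(0)}$ and $p_j=(j+1)^{-3/2}q^j$. For every fixed $A\ge0$,*
$$a_j:=\mathbb P(S_1>0,\dots,S_j>0)\asymp p_j,\qquad \mathbb P\big(\#\{n\ge1:S_n\ge-A\}\ge j\big)\le Cp_j .$$

*Proof.* We use two identities of Sparre Andersen, valid for every random walk [10, XII.7–8]. First,
$$\sum_{j\ge0}a_js^j=\exp\Big(\sum_{n\ge1}\frac{s^n}{n}\mathbb P(S_n>0)\Big).$$
Second, exactly $j$ of $S_1,\dots,S_n$ are positive with probability $a_j\,\mathbb P(S_1\le0,\dots,S_{n-j}\le0)$.

By Fact 1, $b_n=q^{-n}\mathbb P(S_n>0)/n\asymp n^{-3/2}$. For $j\ge1$, the first identity gives $q^{-j}a_j=\sum_{m\ge1}b^{*m}_j/m!\ge b_j$, where $*$ denotes convolution. If $m$ integers sum to $j$, one of them is at least $j/m$. Hence $b_j^{*m}\le Cm^{5/2}j^{-3/2}(\sum_nb_n)^{m-1}$, and $a_j\asymp p_j$ follows.

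Let $N_+=\#\{n\ge1:S_n>0\}$, which is finite almost surely. Letting $n\to\infty$ in the second identity gives $\mathbb P(N_+=j)\le a_j$, so $\mathbb P(N_+\ge j)\le Cp_j$. Choose $m$ with $\mathbb P(S_m>A)>0$. The Markov property at time $m$ gives
$$\mathbb P(S_m>A)\;\mathbb P\big(\#\{n\ge1:S_n\ge-A\}\ge j\big)\le\mathbb P(N_+\ge j).\qquad∎$$

## Appendix B. Proof of Lemma 5

For $u>0$ and a given pair, put
$$w_n=\sqrt{u/n},\qquad Z_n=\sum_{s\le n}(U_s-w_nV_s).$$
Call $n$ a *crossing* if $Z_n\ge0$ and $\sum_{s\le n}V_s>0$. By the formulas for $h_z$, we have $M\ge u$ exactly when some pair of the algorithm has a crossing. A crossing requires $w_n\le\bar w$, so inactive pairs have none.

The probability of a union of two events is within a factor two of the larger probability. It therefore suffices to treat one active pair, with $\kappa$ and $k$ computed for that pair.

**(S1) The exponent.** By Chernoff's bound, $n$ is a crossing with probability at most $e^{-nJ(w_n)}=e^{-u\phi(w_n)}$. If $w_n=\bar w$, we use the left limit of $J$. Since $J\ge J(0)>0$, the terms with $n>(\kappa+1)u/J(0)$ sum to $O(e^{-(\kappa+1)u})$. The remaining terms sum to $O(ue^{-\kappa u})$.

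Conversely, fix $w\in(0,\bar w)$ and let $n=\lceil u/w^2\rceil$. If $\sum_{s\le n}(U_s-wV_s)>0$, then $n$ is a crossing, because $w_n\le w$ and $U\le0$ on $\{V=0\}$. By Fact 1, this event has probability $e^{-u\phi(w)+o(u)}$. Optimizing over $w$ proves the first estimate.

**(S2) The minimizers of $\phi$.** Clearly $\phi(w)\to\infty$ as $w\downarrow0$. At the other end, $Y(\bar w)\le0$ almost surely. Since $V$ is a positive constant or (C1) holds, one of two cases occurs.

* *$\mathbb P(Y(\bar w)=0)=0$.* For every $\lambda$, $\limsup_{w\uparrow\bar w}e^{-J(w)}\le\mathbb Ee^{\lambda Y(\bar w)}$. The right side tends to $0$ as $\lambda\to\infty$. So $\phi(w)\to\infty$ as $w\uparrow\bar w$.
* *$\mathbb P(Y(\bar w)=0,\,V>0)>0$.* Then $J$ is bounded, and $\mathbb E_{\mathbb Q_w}V\ge\mathbb E[V;Y(\bar w)=0]>0$. Also $\lambda(w)\to\infty$ as $w\uparrow\bar w$. Indeed, a finite limit point $\lambda$ would satisfy $\mathbb E[Y(\bar w)e^{\lambda Y(\bar w)}]=0$, which is impossible. By (A.1), $J'\to\infty$, so $\phi$ is strictly increasing near $\bar w$.

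Thus there are $\eta>0$ and a compact interval $\mathcal W\subset(0,\bar w)$ outside which $\phi\ge\kappa+\eta$. The function $\phi$ is analytic and nonconstant. So it attains $\kappa$ at finitely many points, each a zero of $\phi-\kappa$ of even order. On $\mathcal W$ we have $\phi(w)\ge\kappa+d(w)^{2k}/C$, where $d(w)$ is the distance to the set of minimizers.

**(S3) The sharp upper bound.** As in (S1), the values of $n$ with $w_n\notin\mathcal W$ contribute $o(e^{-\kappa u})$. For the other values, $n\asymp u$ and $w_n-w_{n+1}\asymp1/u$. By Fact 1 they contribute at most
$$Cu^{-1/2}e^{-\kappa u}\sum_{n:\,w_n\in\mathcal W}e^{-u\,d(w_n)^{2k}/C}\ \le\ Cu^{-1/2}e^{-\kappa u}\,u^{1-1/(2k)}=Cu^\beta e^{-\kappa u}.$$

**(S4) The sharp lower bound.** We use a change of measure at a crossing time, as in sequential analysis [12]. Let $w_*$ be a minimizer of order $2k$, and let $u$ be large. Take an integer $m$ with
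$$|m-u/w_*^2|\le u^{1-1/(2k)},\tag{B.1}$$
and put $m'=m+\lceil\sqrt u\rceil$. All estimates below are uniform in $m$. For $m\le n\le m'$, we have $w_n-w_*=O(u^{-1/(2k)})$, and so
$$w_m-w_n=O(u^{-1/2}),\qquad nJ(w_n)=u\phi(w_n)\le\kappa u+O(1).\tag{B.2}$$

Let $\mathbb Q=\mathbb Q_{w_m}$, $v=\mathbb E_{\mathbb Q}V$ and $S_n=\sum_{s\le n}(U_s-w_mV_s)$. Then $v$ is bounded away from zero, $S_n$ is centered under $\mathbb Q$, and
$$Z_n=S_n+(w_m-w_n)\sum_{s\le n}V_s.\tag{B.3}$$
Choose a constant $\gamma>0$ with $(w_m-w_{m'})m'v\ge3\gamma\sqrt u$. By the Berry–Esseen theorem, $\mathbb Q(-\gamma\sqrt u\le S_m<0)\ge2\gamma'$ for a constant $\gamma'>0$. On this event $Z_m<0$. By (B.3) and Chebyshev's inequality, also $Z_{m'}>0$ there, except with probability $o(1)$.

Let $\nu=\min\{n>m:Z_n\ge0\}$ and $n_0=\lfloor u/(2w_*^2)\rfloor\le m$. Let $\mathcal E_m$ be the event that
$$Z_m<0,\quad \nu\le m',\quad \Big|\sum_{s\le\nu}V_s-\nu v\Big|\le C_1\sqrt u,\quad \Big|\frac{\sum_{s\le n_0}U_s}{\sum_{s\le n_0}V_s}-w_m\Big|\le\frac{C_1}{\sqrt u}.$$
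For a large constant $C_1$, Kolmogorov's maximal inequality gives $\mathbb Q(\mathcal E_m)\ge\gamma'$. The event is determined by the first $\nu$ samples, and on it $\nu$ is a crossing.

The increments of $Z_n$ on $[m,m']$ are bounded, so $Z_\nu=O(1)$ on $\mathcal E_m$. By (B.2) and (B.3), $S_\nu=(w_\nu-w_m)\nu v+O(1)$ there. Using (A.1) and Taylor's formula, the log-likelihood ratio of $\mathbb Q$ to $\mathbb P$ at time $\nu$ is
$$\begin{aligned}\lambda(w_m)S_\nu+\nu J(w_m)&=\nu\big[J(w_m)+J'(w_m)(w_\nu-w_m)\big]+O(1)\\&=\nu J(w_\nu)+O(1)\ \le\ \kappa u+O(1).\end{aligned}$$
Hence $\mathbb P(\mathcal E_m)\gtrsim e^{-\kappa u}$.

By the last condition defining $\mathcal E_m$, two such events are disjoint when their values of $m$ differ by more than $C_2\sqrt u$, for a large constant $C_2$. The range (B.1) contains $\gtrsim u^{1/2-1/(2k)}=u^\beta$ values of $m$ separated in this way. Summing over them completes the proof. ∎

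## Appendix C. Detailed Analysis of b-GREEDY

Write $S_n=S_{1,n}(\rho_2)$. By (C2), Fact 2 applies to this walk, and $\theta=\alpha(1-q)$.

**(S1) Decompose the regret.** For large $t$, each arm is explored at round $t$ with probability $\alpha/t$. By Lemma 1 and $\tau>B$, the exploration rounds contribute $\ell\ln B+O(1)$ to $\mathbb E\Lambda$. It remains to count the greedy pulls of suboptimal arms.

Call $n\ge1$ *low* if $S_n\ge-1$. If $n$ is not low, then $\hat\rho_{1,n}>\rho_2+1/n$. Put
$$D(n)=\sum_{i\ge2}\#\{s:\hat\rho_{i,s}\ge\rho_2+1/n\}.$$
These variables are independent of the samples of arm 1, and $\mathbb ED(n)\le Cn^2$ by Lemma 2(a).

Let $z_0=(\rho_1+\rho_2)/2$ and $n_1=\max\{L_{z_0},\lceil1/(z_0-\rho_2)\rceil\}$. Every $n$ that is not low has $\hat\rho_{1,n}\ge\rho_2+1/n_1$. So at most $D(n_1)$ greedy suboptimal pulls occur while the pull count of arm 1 is not low. By Lemma 2(b), $\mathbb ED(n_1)<\infty$.

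Let $L$ be the last low value, or $0$ if there is none. Let $t_n$ be the round of the $n$-th pull of arm 1. All other greedy suboptimal pulls occur before round $t_{L+1}$. With $T=\tau_B$, we obtain
$$\ell\ln B-O(1)\le R(B)\le\ell\ln B+C\,\mathbb E\min\{t_{L+1},T\}+O(1).\tag{C.1}$$

**(S2) A recursion for the pulling times.** Condition on the samples of all arms. Let $s_0=\lceil\max\{K,2\alpha K\}\rceil$ and $x_n=1+\max\{t_n,s_0\}$. Given the first $x_n-1$ rounds, two bounds hold.

First, for each integer $y\ge x_n$, the event $x_{n+1}>y$ requires that arm 1 is not explored in rounds $x_n,\dots,y-1$. Its probability is at most
$$\prod_{t=x_n}^{y-1}(1-\alpha/t)\le(x_n/y)^\alpha .$$
So $x_{n+1}$ is stochastically dominated by $x_nP+1$, where $P$ is an independent variable with $\mathbb P(P>y)=y^{-\alpha}$ for $y\ge1$.

Second, if $n$ is not low, at most $D(n)$ greedy rounds go to other arms before arm 1 is pulled again. Each round after $s_0$ is greedy with probability at least $1/2$. So the conditional mean of $x_{n+1}-x_n$ is at most $2(D(n)+1)$.

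Let $\Pi_j$ be a product of $j$ independent copies of $P$, and put $f_j(x)=\mathbb E\min\{x\Pi_j,T\}$. Each $f_j$ is nondecreasing and subadditive, and $\mathbb Ef_j(xP)=f_{j+1}(x)$. Let $j_n$ be the number of low values that are at least $n$. The two bounds show that the conditional mean of $f_{j_{n+1}}(x_{n+1})-f_{j_n}(x_n)$ is at most

* $f_{j_n-1}(1)$, if $n$ is low;
* $2(D(n)+1)f_{j_n}(1)$, otherwise.

Sum over $n\le L$, note that $j_{L+1}=0$, and remove the conditioning. Since $x_1=1+s_0$ is a constant,
$$\mathbb E\min\{t_{L+1},T\}\le C\,\mathbb E\sum_{j=0}^{j_1}f_j(1)+C\,\mathbb E\sum_{n<L,\ n\text{ not low}}n^2f_{j_n}(1).\tag{C.2}$$

**(S3) Bound the two sums.** Let $\Psi=\sum_{j\ge0}p_jf_j(1)$. By Fact 2, the first term of (C.2) is at most $C\Psi$.

In the second term, assign each $n$ to the next low value $m>n$. Then $j_n=j_m$. Since $m-1$ is not low, $-1\le S_m\le\rho_2$, and this event has probability at most $Cq^m$ by Chernoff's bound. On this event, given the first $m$ samples, Fact 2 bounds the probability of $j_m\ge j$ by $Cp_j$. The second term is therefore at most $C\sum_m m^3q^m\,\Psi\le C\Psi$.

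Now $\ln\Pi_j$ is a sum of $j$ exponential variables of rate $\alpha$. Hence $\mathbb P(\Pi_j>t)=\mathbb P(\xi_t<j)$ for $t\ge1$, where $\xi_t$ is Poisson with mean $\alpha\ln t$. Let $\xi'_t$ be Poisson with mean $q\alpha\ln t$. Since $\sum_{j>n}p_j\le Cp_n$,
$$\sum_jp_j\,\mathbb P(\Pi_j>t)\le C\,\mathbb Ep_{\xi_t}=Ct^{-\theta}\,\mathbb E(1+\xi_t')^{-3/2}\le Ct^{-\theta}(1+\ln t)^{-3/2}.$$
Thus
$$\Psi\le C+C\int_1^Tt^{-\theta}(1+\ln t)^{-3/2}\,dt .$$
This is $O(1)$ for $\theta\ge1$, and $O(B^{1-\theta}(\ln B)^{-3/2})$ for $\theta<1$. With (C.1), this proves (I), (III) and the upper bound in (II).

**(S4) The lower bound in (II).** Now let $T=\lfloor B\rfloor$. We construct three events on which arm 1 is never chosen greedily up to round $T$.

*The exploration choices.* Let $e(t)$ be the number of exploration rounds up to $t$. Let $N$ be one plus the number of explorations of arm 1 up to $T$. Then
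$$\mathbb Eq^N=q\prod_{K<t\le T}\big(1-(1-q)\epsilon_t/K\big)\asymp T^{-\theta}.$$
Reweight the law of the exploration choices by $q^N/\mathbb Eq^N$. The rounds remain independent, and round $t$ explores with probability at most $\epsilon_t$. So $\sum_tt^{-1/3}\mathbf 1\{\text{round }t\text{ explores}\}$ has bounded mean, and $N$ has mean $O(\ln T)$. By Markov's inequality, for a large constant $C_0$ the event
$$\mathcal A_0=\{e(t)\le C_0t^{1/3}\text{ for all }t,\ \ N\le C_0\ln T\}$$
has reweighted probability at least $1/2$. Therefore
$$\mathbb E[N^{-3/2}q^N;\mathcal A_0]\gtrsim T^{-\theta}(\ln T)^{-3/2}.\tag{C.3}$$

*The optimal arm.* Choose $\gamma>0$ with $\mathbb P(S_1\ge\gamma)>0$, and let $\mathcal A_1=\{S_n\ge\gamma\text{ for }1\le n\le N\}$. By Fact 2, its probability given the exploration choices is at least $\mathbb P(S_1\ge\gamma)a_{N-1}\gtrsim N^{-3/2}q^N$. On $\mathcal A_1$, we have $\hat\rho_{1,n}\le\rho_2-\gamma/n$ for $n\le N$.

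*The other arms.* Let $\mathcal I=\{i:\rho_i=\rho_2\}$. For a small constant $\eta>0$, let $\mathcal A_2$ be the event that, for all $n\ge1$,
$$\hat\rho_{i,n}\ge\rho_2-\eta n^{-1/3}\quad(i\in\mathcal I),\qquad \hat\rho_{i,n}<\rho_2-\eta\quad(\rho_i<\rho_2).$$
We check that $\mathbb P(\mathcal A_2)>0$, treating the independent arms one at a time.

* If $\rho_i<\rho_2-\eta$, the walk $S_{i,n}(\rho_2-\eta)$ has positive drift. It stays positive with positive probability.
* If $i\in\mathcal I$, the walk $-S_{i,n}(\rho_2)$ is centered. A sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative. By the central limit theorem, for large $m$ the walk therefore stays nonnegative for $m$ steps with probability at least $1/(3m)$. By Hoeffding's inequality, the required bound fails at some $n>m$ with probability at most $\sum_{n>m}e^{-\eta^2n^{1/3}/C}=o(1/m)$.

Work on $\mathcal A_0\cap\mathcal A_1\cap\mathcal A_2$. Suppose that all greedy rounds up to $t$, where $K\le t<T$, went to arms in $\mathcal I$. These arms then have at least $\max\{1,\ t-K-C_0t^{1/3}\}$ pulls in total. So one of them has at least $\gamma_0t$ pulls, where $\gamma_0>0$ depends only on $K$ and $C_0$. Its empirical ratio is at least
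$$\rho_2-\eta\min\{1,(\gamma_0t)^{-1/3}\}.$$
Arm 1 has at most $\min\{N,(1+C_0)t^{1/3}\}$ pulls, so its ratio is at most $\rho_2-\gamma t^{-1/3}/(1+C_0)$. Choose $\eta<\gamma\gamma_0^{1/3}/(1+C_0)$. Then a greedy choice at round $t+1$ also lies in $\mathcal I$.

By induction, $T_1(T)=N\le C_0\ln T$ on this event. The event $\mathcal A_2$ is independent of $\mathcal A_0\cap\mathcal A_1$ and does not depend on $B$. Hence (C.3) gives
$$\mathbb E\Lambda\gtrsim(T-C_0\ln T)\,T^{-\theta}(\ln T)^{-3/2}\gtrsim B^{1-\theta}(\ln B)^{-3/2}.$$
Lemma 1 completes the proof of Theorem 3. ∎
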